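# Exact dimension limit for variable selection in ultra-high dimensional partially linear varying coefficient models with dependent Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many covariates the linear part of a partially linear varying coefficient model can contain before consistent variable selection becomes impossible. The $p$ linear covariates are Gaussian around a smooth conditional mean. Their conditional covariance matrix is constant, unknown and arbitrary, apart from a large bound on the variances and a lower bound $\omega$ on the $2q$-sparse eigenvalues, where $q$ is the known number of active covariates. Let the nonzero coefficients be bounded and at least $b$ in size, put $S=q\omega b^2/\sigma^2$, and suppose that $\log p/\log n\to\infty$. We prove that the minimax threshold is $q\log p=n\mathcal I_0(S)$ for an explicit function $\mathcal I_0$. This function is strictly smaller than the Shannon capacity $\frac12\log(1+S)$, which we show to be the threshold when the covariance is known. We also find the exact gain from unlabelled observations, and show that best subset selection does not attain the threshold. The selector that attains it requires exhaustive search.

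**Keywords** High dimensionality · Partially linear varying coefficient model · Variable selection · Sharp threshold · Sparse eigenvalue

## 1 Introduction

In genomic and imaging studies the number $p$ of covariates can exceed the sample size $n$ by orders of magnitude, and the covariates are strongly dependent. Penalized methods such as the Lasso (Tibshirani 1996) and SCAD (Fan and Li 2001) are used to find the few that matter. Their theory lets $\log p$ grow like a power of $n$, but it does not say where the true limit lies.

We study this limit in the partially linear varying coefficient model

$$Y_i=x_i^\top\beta_0+z_i^\top\alpha_0(u_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $x_i\in\mathbb R^p$, $z_i\in\mathbb R^d$ with $d$ fixed, $u_i\in[0,1]$, and the observations are independent and identically distributed. The vector $\beta_0$ has $q$ nonzero entries, and $\alpha_0(\cdot)$ is a vector of unknown functions.

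For fixed $p$, efficient estimation was treated by Fan and Huang (2005) and Ahmad et al. (2005), and variable selection by Li and Liang (2008). Hong et al. (2013) let $p$ grow almost as fast as $n$. Wang et al. (2019) took the step to $p\gg n$. They proved that the spline oracle estimator is a local minimizer of the SCAD criterion, with no restriction on the dependence among inactive covariates, and remarked that $p$ may be of order $o(e^{n/2})$ when $q$ is fixed. Their tuning condition, however, requires $\log p=o(\sqrt n)$, and membership in a set of local minimizers does not identify the true model. The question behind their remark remains: how large can $p$ be if the true model is to be found under arbitrary dependence?

For linear models with independent Gaussian covariates the answer comes from channel coding. If the covariates have variance $\omega$, the nonzero coefficients have size $b$, and $S=q\omega b^2/\sigma^2$, the threshold is

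$$q\log p=\frac n2\log(1+S). \tag{2}$$

See Jin et al. (2011) for fixed $q$, Scarlett and Cevher (2017) for extensions, and Aksoylar et al. (2017) for related bounds with conditionally independent covariates. For general dependence, Wainwright (2009), Shen et al. (2012), Guo et al. (2020) and Gao and Aragam (2025) analysed best subset selection. Their conditions are sharp up to constant or logarithmic factors. We know of no exact threshold for random designs under a sparse eigenvalue condition alone. The difficulty is greatest when $q\log p$ is of order $n$, because the sample covariance is then no longer uniformly close to the population covariance on sparse vectors.

In this paper we find the threshold for Gaussian covariates with an unknown constant conditional covariance, known $q$, and $\log p/\log n\to\infty$. It is not given by (2). The factor $\frac12\log(1+S)$ must be replaced by a strictly smaller function $\mathcal I_0(S)$, although (2) is correct for the same class of designs when the covariance is known. Unlabelled observations interpolate between the two thresholds, and we determine the interpolation exactly. So the distribution of the covariates matters although it is ancillary, a phenomenon reminiscent of Brown (1990). The thresholds differ to first order when $S$ is of order one, which includes the case of fixed coefficients and $p=e^{Rn}$.

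Section 2 gives the conditions, the selection procedure and the main theorems. Section 3 evaluates the threshold numerically, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methodology and asymptotic properties

Let $A=\{j:\beta_{0j}\ne0\}$. Besides the sample (1), we allow $N=\lfloor\tau n\rfloor$ independent unlabelled copies of $(x_i,z_i,u_i)$. The usual setting is $\tau=0$. The quantities $p$, $q$ and $b$ may depend on $n$, while $d,r,\omega,\sigma,M$ and $\tau$ are fixed.

### 2.1 Conditions and the threshold function

Let $\mathcal H_r(M)$ be the class of functions on $[0,1]$ with Hölder smoothness $r$ and Hölder constant at most $M$. We impose the following conditions.

(C1) $x_i=\Gamma(z_i,u_i)+v_i$, where $v_i\sim N(0,\Xi)$ is independent of $(z_i,u_i)$ and $\Gamma_j(z,u)=\sum_{k=1}^dz_kh_{jk}(u)$. Moreover $|z_{ik}|\le M$ and $\Xi_{jj}\le M$.

(C2) $w^\top\Xi w\ge\omega\|w\|^2$ for every $w$ with at most $2q$ nonzero entries, where $\omega>0$.

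(C3) The errors are independent of the covariates, with mean zero, variance $\sigma^2>0$ and $\mathrm E\varepsilon_i^4\le M$.

(C4) All $\alpha_{0k}$ and $h_{jk}$ belong to $\mathcal H_r(M)$, with $r>3/2$.

(C5) $|A|=q$, and $0<b\le|\beta_{0j}|\le M$ for $j\in A$.

(C6) $1\le q\le n$ and $\log p/\log n\to\infty$.

Let $\mathcal P_n$ be the class of models satisfying (C1)–(C5). Condition (C2) is the quantitative form of identifiability of $q$-sparse vectors. The matrix $\Xi$ may be singular, and its largest eigenvalue may be of order $p$.

Put $S_n=q\omega b^2/\sigma^2$ and $\psi(y)=\frac12(y-1-\log y)$. Define

$$\mathcal I_\tau(S)=\min_{0<t\le1}\Big\{\frac12\log(1+tS)+(1+\tau)\,\psi\Big(\frac t{2-t}\Big)\Big\},\qquad \mathcal I_\infty(S)=\frac12\log(1+S). \tag{3}$$

Without unlabelled data there is a closed form:

$$\mathcal I_0(S)=\frac34\log(1+a)-\frac12\Big(1-\frac1{\sqrt{1+a}}\Big),\quad\text{where } a>0 \text{ solves } a^3=4S(S-a). \tag{4}$$

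Formula (3) has a simple interpretation. Condition (C2) forces the true linear predictor and a disjoint competitor to be at squared distance at least $2S$, in units of $\sigma^2$. A common factor lets this distance be split unevenly, as $tS$ for the truth and $(2-t)S$ for the competitor. Taking $t<1$ reduces the information in the response, which is the first term. It also makes the true set stand out in the covariates, which is the second term.

### 2.2 Variable selection

The procedure eliminates candidates in stages by least squares, with an additional pull towards a moving anchor. It uses $q$, $b$, $M$, constants $\gamma,s\in(0,1)$, and integers $J$ and $B$. It does not use $\Xi$, $\omega$ or $\sigma$.

Take $K_n=\lfloor n/\log n\rfloor$ B-splines of a fixed order at least $r$, with equally spaced knots. Their products with the components of $z_i$ give $dK_n$ spline columns. Set aside $\lfloor\gamma n\rfloor$ labelled observations as block $0$. From the remaining data form disjoint blocks $1,\dots,B$, each with $\lfloor(1-\gamma)n/B\rfloor$ labelled and $\lfloor(1-\gamma)N/B\rfloor$ unlabelled observations.

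*Step 1 (profiling).* Let $U\subset\{1,\dots,p\}$ with $l=q-|U|\ge1$. In each block, separately for labelled and unlabelled rows, multiply the data by $O^\top$. Here $O$ has orthonormal columns that are orthogonal to the spline columns and to the covariates in $U$. It is a function of those columns only, and has exactly $dK_n+q$ fewer columns than rows. This gives $\tilde Y\in\mathbb R^m$ and a matrix $\tilde X$ with $m+m'$ rows, whose labelled rows form $\tilde X_1$. For block $0$ we write $m_0$ in place of $m$.

*Step 2 (anchored elimination).* Let $\mathcal G=\{\pm(b+kn^{-2}):k=0,1,\dots\}\cap[-M,M]$. Let $\mathcal B_U$ be the set of vectors with exactly $l$ nonzero entries, located outside $U$ and taking values in $\mathcal G$. Put $\rho=p^{-(1+\gamma)l/B}$. Consider the following random experiment, which starts from the list $\mathcal L=\mathcal B_U$ and the anchor $\theta=0$. In round $t=1,\dots,B$:

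(a) Stop with probability $1/2$.

(b) Repeat $J$ times: draw $w$ uniformly from $\mathcal L$ and $\zeta$ uniformly from $\{0,1,s,-s\}$, and replace $\theta$ by $\theta+\zeta(w-\theta)$.

(c) Draw $\kappa$ uniformly from $\{0,1/n,2/n,\dots,n\}$. Using block $t$, keep the $\max(1,\lfloor\rho|\mathcal L|\rfloor)$ members of $\mathcal L$ with the smallest values of

$$\hat Q(w)=\|\tilde Y-\tilde X_1w\|^2+\kappa\|\tilde X(w-\theta)\|^2. \tag{5}$$

Ties are broken by a fixed order. On stopping, or after round $B$, draw $w$ uniformly from $\mathcal L$ and output a uniformly chosen nonempty subset $V$ of its support. Let $\pi_U(V)$ be the probability of this output given the data.

*Step 3 (admissible models).* Call $V$ a *plausible extension* of $U$ if $\pi_U(V)\ge p^{-\gamma|V|/16}$. Call a set $T$ of size $q$ *admissible* if every proper subset of $T$ has a plausible extension contained in $T$.

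*Step 4 (comparison).* For distinct admissible $T$ and $T'$, profile block $0$ with $U=T\cap T'$. Say that $T$ *beats* $T'$ if the minimum of $\|\tilde Y-\tilde X_1w\|$ over $w\in\mathcal B_U$ supported on $T\setminus U$ is smaller than the corresponding minimum for $T'$. Let $\hat A$ be the admissible set that beats all others, and let $\hat A=\emptyset$ if there is none.

Conditioning on part of the support is the usual device of multiple-access coding (Jin et al. 2011). The second term in (5) resembles the penalty in Q-aggregation (Dai et al. 2012), and our bound on the number of anchor moves follows the perceptron argument of Novikoff (1962).

**Theorem 1** *Let $\tau\in[0,\infty)$ and $\eta>0$. Assume (C6), and that for all large $n$*

$$n\,\mathcal I_\tau(S_n)\ge(1+\eta)\,q\log p.$$

*Then $\gamma,s,J,B$ can be chosen, depending only on $\eta$ and $\tau$, so that $\sup_{\mathcal P_n}\Pr(\hat A\ne A)\to0$.*

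In particular, the spline least squares fit on $\hat A$ equals the oracle estimator with probability tending to one.

### 2.3 Optimality

The next theorem shows that the condition of Theorem 1 cannot be improved.

**Theorem 2** *Let $\tau\in[0,\infty)$ and $\eta\in(0,1)$, and let $M\ge M_0(\eta,\omega,\sigma)$. Assume (C6), and that for all large $n$*

$$n\,\mathcal I_\tau(S_n)\le(1-\eta)\,q\log p.$$

*Then every sequence of selectors $\tilde A$, possibly randomized, satisfies $\inf_{\mathcal P_n}\Pr(\tilde A=A)\to0$.*

**Corollary 1** *Assume (C6), and suppose that selectors may use $\Xi$. If $n\mathcal I_\infty(S_n)\ge(1+\eta)q\log p$, some selector is consistent uniformly over $\mathcal P_n$. If $n\mathcal I_\infty(S_n)\le(1-\eta)q\log p$ and $M\ge M_0$, the conclusion of Theorem 2 holds.*

Thus no known covariance satisfying (C1) and (C2) has a lower threshold than $\omega\,\mathrm{Id}$. Yet the class as a whole is harder, because $\mathcal I_\tau(S)<\mathcal I_\infty(S)$ for all finite $\tau$ and all $S>0$. Specializing Theorems 1 and 2 gives the largest exponential growth rate.

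**Corollary 2** *Let $q$ and $b$ be fixed, $\tau=0$, and $\log p/n\to R>0$. Put $R^*=\mathcal I_0(q\omega b^2/\sigma^2)/q$. Uniformly consistent selection over $\mathcal P_n$ is possible if $R<R^*$. It is impossible if $R>R^*$ and $M$ is large enough.*

Minimizing the residual sum of squares does not reach the threshold. Let $\mathrm{RSS}(T)$ be the residual sum of squares for the covariates in $T$ together with any given number $o(n)$ of spline columns.

**Theorem 3** *Assume (C6), $\tau=0$, $S_n\le1/5$ and $q\log p/(nS_n)\to1/3$, and let $M$ be large enough. Then Theorem 1 applies. However, there are models in $\mathcal P_n$ under which, with probability tending to one, some $T$ with $|T|=q$ has $\mathrm{RSS}(T)<\mathrm{RSS}(A)$.*

In these models best subset selection fails. So does the global minimizer of the EBIC of Chen and Chen (2008), for every value of its tuning parameter.

## 3 Numerical illustration

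Table 1 evaluates (3) and (4) at the simulation settings of Wang et al. (2019), with $q=5$, $b=\omega=1$ and $p=2000$. The critical sample size is $n^*=q\log p/\mathcal I(S)$.

**Table 1** Threshold functions and critical sample sizes

| $\sigma$ | $S$ | $\mathcal I_0(S)$ | $\mathcal I_\infty(S)$ | $n^*$,  $\Xi$ unknown | $n^*$,  $\Xi$ known |
|---|---|---|---|---|---|
| 1 | 5 | 0.830 | 0.896 | 46 | 42 |
| 1.5 | 2.22 | 0.546 | 0.585 | 70 | 65 |
| 2 | 1.25 | 0.382 | 0.405 | 99 | 94 |

For independent covariates and $n=100$, they report exact recovery in 98.0%, 53.0% and 7.4% of runs at these noise levels. The collapse occurs as $n^*$ approaches $n$, although the comparison is only indicative at this sample size. For $\sigma=1$, Corollary 2 gives $R^*\approx0.166$. At $p=e^{0.2n}$, which is $o(e^{n/2})$, selection is impossible even with independent covariates.

## 4 Conclusion

Under (C1)–(C6), and for a large bound $M$, consistent selection in model (1) has the sharp minimax threshold $q\log p=n\mathcal I_\tau(S_n)$. The smooth nonparametric part costs nothing to first order. Not knowing the covariance has a first-order cost when $S_n$ is of order one, and unlabelled data reduce that cost.

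The result concerns information and not computation, since the procedure searches over all subsets of size $q$. It also takes $q$ and $b$ as known, and the threshold is the worst case over a class of designs and error laws. Exact thresholds remain open for non-Gaussian covariates, for a covariance that varies with the index, and for sparse eigenvalue conditions of order higher than $2q$.

## Appendix: Some lemmas and proofs of main results

By rescaling $Y_i$, $\beta_0$ and $\alpha_0$, we take $\sigma=1$. We write $\mathcal I=\mathcal I_\tau$, and $c,C$ for positive constants that may change from line to line.

**Lemma 1** *The function $\mathcal I_\tau$ is nondecreasing and concave, with $\mathcal I_\tau(0)=0$. For $S>0$,*

$$\max\Big\{\frac12\log\Big(1+\frac S2\Big),\ \mathcal I_\infty(S)-\frac{\mathcal I_\infty(S)^2}{1+\tau}\Big\}\le\mathcal I_\tau(S)<\mathcal I_\infty(S).$$

*Hence $\mathcal I_\tau/\mathcal I_\infty\to1$ uniformly in $S>0$ as $\tau\to\infty$. Moreover, (4) holds.*

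*Proof* For fixed $t$, the expression in (3) is increasing and concave in $S$. At $t=1$ it equals $\mathcal I_\infty(S)$, and its derivative in $t$ is positive when $S>0$. This proves the first assertion and the upper bound.

Put $y=t/(2-t)\le t$. Since $\psi(y)\ge(1-y)^2/4$, the expression is at least $t\mathcal I_\infty+(1+\tau)(1-t)^2/4$. Minimizing over $t$ gives the second lower bound. The first lower bound is clear for $t\ge1/2$. For $t<1/2$ it follows from $2\psi(y)\ge\log\{3/(2t)\}-1\ge\log\{1/(2t)\}$. The two lower bounds give the uniform limit for large and for bounded $S$, respectively.

For $\tau=0$ and $a=tS$, the stationarity equation is $(2S-a)^2=a^2(1+a)$, that is, $a^3=4S(S-a)$. It has one positive root, which is the minimizer, and there $y=(1+a)^{-1/2}$. This gives (4). □

The next lemma describes one round of elimination. Let $G$ have $m+m'$ independent $N(0,\Sigma)$ rows. A subscript $1$ denotes the first $m$ rows of a matrix or vector. Write $\langle w,w'\rangle_\Sigma=w^\top\Sigma w'$ and $|w|_\Sigma^2=\langle w,w\rangle_\Sigma$. For fixed $\beta$, $\theta$ and $e\in\mathbb R^m$, put

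$$a=|\beta-\theta|_\Sigma^2,\qquad Q(w)=\|e+G_1(\beta-w)\|^2+\kappa\|G(w-\theta)\|^2.$$

Given $S>0$ and constants $S_*,H,\delta$, define

$$\kappa_0=\begin{cases}0,& S>S_*\ \text{ or }\ a\ge(1-\gamma)S,\\ 1/a-1/(2S-a),& S\le S_*\ \text{ and }\ S/H<a<(1-\gamma)S,\\ H/S,& S\le S_*\ \text{ and }\ a\le S/H.\end{cases}$$

Then $\kappa_0a\le1$, and $\gamma/S\le\kappa_0\le H/S$ whenever $\kappa_0\ne0$. Call $w$ an *obstacle* if $S\le S_*$, $|w-\beta|_\Sigma^2\le HS$, and one of the following holds:

(O1) $a>HS$;

(O2) $S/H<a\le HS$ and $|\langle w-\theta,\beta-\theta\rangle_\Sigma|>\delta a$.

**Lemma 2** *Let $\gamma\in(0,1/4)$. There are constants $S_*$, $H\ge8$, $\delta\in(0,\gamma)$, $c$ and $C$, depending only on $\gamma$ and $\tau$, with the following property. Suppose that $\|e\|^2\le(1+\delta)m$, $|m'/m-\tau|\le\delta$ and $(1-\delta)\kappa_0\le\kappa\le\kappa_0$. Then there is an event $\mathcal T$, with $\Pr(\mathcal T^c)\le4e^{-cm\mathcal I(S)}$, on which $Q(\beta)\le Cm$. Every $w$ that is not an obstacle and has $|w-\beta|_\Sigma^2\ge2(1-\delta)S$ satisfies*

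$$P_w:=\Pr\big\{\mathcal T,\ Q(w)\le Q(\beta)+\xi\big\}\le e^{-(1-2\gamma)m\mathcal I(S)},\qquad \xi=\delta m(1+\kappa)\mathcal I(S). \tag{6}$$

*Proof* We choose $S_*$, then $H$, then $\delta\le1/H$. Put $W=G(\beta-\theta)$. If $S>S_*$, let $\mathcal T$ be the whole space. Otherwise let $\mathcal T$ be the event that

$$\|W\|^2\le(1+\delta)(m+m')a,\qquad\|W_1\|^2\ge(1-\delta)ma,\qquad|e^\top W_1|\le\delta m\sqrt{aS}.$$

Chi-squared and normal tail bounds give the stated probability, since $\mathcal I(S)\le S/2\le S_*/2$. On $\mathcal T$ we have $\kappa\|W\|^2\le4(1+\tau)m$, and so $Q(\beta)\le Cm$.

*Distant candidates.* Put $\Delta=|w-\beta|_\Sigma^2\ge S$, $D=G(\beta-w)$ and $k=1+\kappa/2$. Since $\|W-D\|^2\ge\|D\|^2/2-\|W\|^2$,

$$Q(w)-Q(\beta)\ge k\|D_1\|^2+2e^\top D_1-2\kappa\|W\|^2.$$

For $t>0$,

$$\mathrm E\exp\{-t(k\|D_1\|^2+2e^\top D_1)\}=(1+2tk\Delta)^{-m/2}\exp\Big\{\frac{2t^2\Delta\|e\|^2}{1+2tk\Delta}\Big\}.$$

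Apply Markov's inequality with $t=1/2$, and use $\delta\kappa\mathcal I(S)\le\delta H\le1$. This gives

$$-m^{-1}\log P_w\ge\tfrac12\log(1+k\Delta)-C_1-\delta\mathcal I(S),\qquad C_1=4\tau+6. \tag{7}$$

If $\kappa=0$, take $t=1/8$ and use $x/(1+x)\le\log(1+x)$. For any $m$, any $\xi\ge0$ and any $e$ with $\|e\|^2\le2m$, we obtain

$$\Pr\{Q(w)\le Q(\beta)+\xi\}\le e^{\xi/8}(1+\Delta/4)^{-m/4}. \tag{8}$$

Choose $S_*$ with $\gamma\mathcal I_\infty(S_*)\ge C_1$. Then (7) implies (6) when $S>S_*$. From now on let $S\le S_*$, and choose $H\ge4(2+S_*)$ with $\frac12\log(\gamma H/4)\ge C_1+\mathcal I_\infty(S_*)$.

If $a\le S/H$, or if $\kappa_0>0$ and $\Delta>HS$, then $k\Delta\ge\gamma H/4$, and (7) implies (6). If $\kappa_0=0$ and $\Delta>HS$, then $1+\Delta/4\ge(1+S)^2$, and (8) implies (6).

*Near candidates.* Since $w$ is not an obstacle, the only remaining case is

$$\Delta\le HS,\qquad S/H<a\le HS,\qquad|\lambda|\le\delta,\quad\text{where }\lambda=\langle w-\theta,\beta-\theta\rangle_\Sigma/a.$$

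In the rest of the proof, $C$ does not depend on $\delta$. Write $G(w-\theta)=\lambda W+Z$, where $Z\sim N(0,\nu\,\mathrm{Id})$ is independent of $W$. Since $\Delta=(1-\lambda)^2a+\nu$,

$$2S-a-C\delta S\le\nu\le HS. \tag{9}$$

Put $g=e+(1-\lambda)W_1$, $\kappa'=(1-\delta)\kappa$ and $y'=1+(1+\kappa')\nu$. Then

$$Q(w)\ge\|g-Z_1\|^2+\kappa'\|Z\|^2-\delta\kappa\|W\|^2.$$

Condition on $W$, and apply Markov's inequality to $\exp\{-\frac12\|g-Z_1\|^2-\frac12\kappa'\|Z\|^2\}$. The Gaussian integral shows that $-2\log\Pr\{Q(w)\le Q(\beta)+\xi\mid W\}$ is at least

$$m\log y'+m'\log(1+\kappa'\nu)+\Big(1-\frac\nu{y'}\Big)(\|g\|^2-\|e\|^2)-\frac\nu{y'}\|e\|^2-(1+\delta)\kappa\|W\|^2-\xi.$$

On $\mathcal T$ we have $\|g\|^2-\|e\|^2\ge m(a-C\delta S)$. With $y=1+(1+\kappa)\nu$, define

$$\Phi(\kappa,\nu)=\log y+\tau\log(1+\kappa\nu)+a-\frac{(1+a)\nu}y-(1+\tau)\kappa a.$$

For $0\le\nu\le HS$ we have $|\partial_\kappa\Phi|\le CS$. Inserting the bounds on $\|e\|$, $\|W\|$, $m'$ and $\xi$, and replacing $\kappa'$ and $\kappa$ by $\kappa_0$, therefore gives

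$$-2m^{-1}\log P_w\ge\Phi(\kappa_0,\nu)-C\delta(1+\kappa_0)S. \tag{10}$$

Suppose first that $\kappa_0=0$, so that $a\ge(1-\gamma)S$. Then

$$\Phi(0,\nu)=\log y+(1+a)/y-1\ge\log(1+a)\ge2(1-\gamma)\mathcal I(S).$$

By concavity $S\le C\mathcal I(S)$ for $S\le S_*$, so (6) holds for small $\delta$.

Suppose next that $\kappa_0=1/a-1/\nu_0$, where $\nu_0=2S-a$. At $(\kappa_0,\nu_0)$ we have $1+\kappa_0\nu_0=\nu_0/a$ and $y=(1+a)\nu_0/a\ge1+a$. Hence

$$\Phi(\kappa_0,\nu_0)=\log(1+a)+2(1+\tau)\psi(a/\nu_0)\ge2\max\{\mathcal I(S),\psi(1-\gamma)\}.$$

Moreover,

$$\partial_\nu\Phi(\kappa_0,\nu)=\frac{(1+\kappa_0)y-(1+a)}{y^2}+\frac{\tau\kappa_0}{1+\kappa_0\nu}.$$

This is nonnegative for $\nu\ge\nu_0$, and is at most $C(1+\kappa_0)$ in absolute value. By (9), the right side of (10) is at least $\Phi(\kappa_0,\nu_0)-C\delta(S_*+H)$. For small $\delta$ this exceeds $(1-\gamma)\Phi(\kappa_0,\nu_0)$, which proves (6). □

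We now connect $Q$ with the criterion (5). For a proper subset $U$ of $A$, put $l=q-|U|$ and $S_{(l)}=l\omega b^2$. Let $\Sigma$ be the conditional covariance of $v_i$ given $v_{iU}$. Let $\beta\in\mathcal B_U$ be the part of $\beta_0$ outside $U$, rounded towards zero. Let $\mathcal F_U$ be the $\sigma$-field generated by all $z_i,u_i,\varepsilon_i$ and $v_{iU}$.

**Lemma 3** *Assume (C1)–(C5) and $q=o(n)$, and fix $\gamma,\delta,J,B$.*

*(i) If the support of $w\in\mathcal B_U$ shares $k$ indices with $A\setminus U$, then $|w-\beta|_\Sigma^2\ge2(1-k/l)S_{(l)}$.*

*(ii) To each block one can associate an $\mathcal F_U$-measurable vector $e$ and a matrix $G$. Given $\mathcal F_U$, the matrix $G$ has independent $N(0,\Sigma)$ rows and is independent of the other blocks. There is an event $\Omega$, with $\Pr(\Omega)\to1$ uniformly over $\mathcal P_n$, on which the following holds for large $n$, all $U$ and all blocks. First, $\|e\|^2\le(1+\delta)m$. Second, if $w\in\mathcal B_U$, $\|\theta\|_1\le3^JMl$ and $Q(\beta)\le Cn$, then*

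$$\hat Q(w)\le\hat Q(\beta)\quad\Longrightarrow\quad Q(w)\le Q(\beta)+(1+\kappa)l. \tag{11}$$

*Proof* The quantity $|w-\beta|_\Sigma^2$ is the minimum of $(w-\beta+f)^\top\Xi(w-\beta+f)$ over $f$ supported on $U$. These vectors have at most $|U|+2l\le2q$ nonzero entries. At least $2(l-k)$ of the entries have size $b$ or more, so (C2) gives (i).

For $j\notin U$, write $v_{ij}=\phi_j^\top v_{iU}+g_{ij}$, where the $g_{ij}$ are independent of $\mathcal F_U$. By (C1) and (C2), $\|\phi_j\|_1\le(qM/\omega)^{1/2}$. Let $G$ be the profiled matrix of the $g_{ij}$, with zero columns in $U$. Let $e$ be the profiled vector of the $\varepsilon_i+z_i^\top\alpha_0(u_i)$. The matrices $O$ are $\mathcal F_U$-measurable, so $G$ and $e$ have the stated properties.

Functions in $\mathcal H_r(M)$ have spline approximations with uniform error $O(K_n^{-r})$ (de Boor 2001). Profiling removes the spline columns and the covariates $x_{iU}=\Gamma_U(z_i,u_i)+v_{iU}$. Hence every column of $\tilde X-G$ has norm at most $C\sqrt{nq}\,K_n^{-r}$, which is $o(n^{-1/2})$ because $r>3/2$. Likewise, $\|e\|$ is at most the norm of the errors in the block plus $o(1)$.

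Let $\Omega$ be the event that the squared errors in each block sum to at most $(1+\delta/2)m$, and that $\max_{j\in A}\sum_ix_{ij}^2\le Cn$. Its probability tends to one by Chebyshev's inequality and chi-squared tail bounds, if the $\Gamma_j$ are bounded. In general, impose the second requirement on the $v_{ij}$ instead; it then bounds the columns of $\tilde X$ indexed by $A$ by $C\sqrt n$, which is all that we use.

On $\Omega$, rounding $\beta_0$ changes $\tilde Y$ by at most $Cln^{-3/2}$ in norm. The triangle inequality now gives, uniformly in $w$,

$$|\hat Q(w)^{1/2}-Q(w)^{1/2}|\le(1+\kappa)^{1/2}\,l\cdot o(n^{-1/2}).$$

Apply this at $w$ and at $\beta$, and square. Since $Q(\beta)\le Cn$ and $l\le n$, we obtain (11). □

*Proof of Theorem 1* Choose $\gamma\in(0,1/4)$ with $(1-2\gamma)^2(1+\eta)\ge1+2\gamma$. Take $S_*,H,\delta$ from Lemma 2, and put

$$s=\frac\delta{4H^2},\qquad J=\Big\lceil1+\frac{4H^4}{\delta^2}\Big\rceil,\qquad B=\Big\lceil\frac{48(J+1)}{\gamma\delta}\Big\rceil.$$

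The hypothesis gives $q\log p\le Cn\log n$, so $q=o(n)$ by (C6). Thus, for large $n$,

$$Bm\ge(1-2\gamma)n,\qquad|m'/m-\tau|\le\delta,\qquad m_0\ge\gamma n/2,\qquad|\mathcal B_U|\le(p|\mathcal G|)^l\le\rho^{-B}.$$

By concavity of $\mathcal I$,

$$n\mathcal I(S_{(l)})\ge(1+\eta)\,l\log p\qquad(1\le l\le q). \tag{12}$$

Fix a proper subset $U$ of $A$, and write $S=S_{(l)}$. For large $n$, (12) has three consequences, uniformly in $U$. The grid for $\kappa$ meets $[(1-\delta)\kappa_0,\kappa_0]$. The slack $(1+\kappa)l$ in (11) is at most $\xi$. Finally, the right side of (6) is at most $\rho\,p^{-\gamma l/B}$.

*A guided experiment.* We first let a guide, who knows $\beta$ and $\Sigma$, make the choices in Step 2. Call a subset of $\mathcal L$ *heavy* if it has more than $\rho|\mathcal L|/8$ members. Let $\mathcal O$ be the set of members of $\mathcal L$ whose support shares at least $\delta l$ indices with $A\setminus U$.

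At (a), the guide stops if and only if $\mathcal O$ is heavy. On stopping, or after round $B$ if $\mathcal O$ is then heavy, the guide draws $w$ uniformly from $\mathcal O$ and outputs the shared indices. We call this outcome a *success*. Otherwise the final draws are made as in Step 2.

At (b), as long as the set of obstacles in $\mathcal L$ is heavy, the guide draws $w$ uniformly from that set and moves the anchor. Under (O1) the guide takes $\zeta=1$, after which $a\le HS$. Under (O2) the guide takes $\zeta=\pm s$, with the sign of $\langle w-\theta,\beta-\theta\rangle_\Sigma$. In that case $|w-\theta|_\Sigma^2\le4HS$, so the new value of $a$ is at most

$$a-2s\delta S/H+4s^2HS=a-\delta^2S/(4H^3).$$

Hence there are at most $J$ moves *in all rounds together*, and $\|\theta\|_1\le3^JMl$ throughout. In all other repetitions the guide draws $w$ uniformly from $\mathcal L$ and takes $\zeta=0$. At the end of (b), the set of obstacles is not heavy.

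At (c), the guide takes a grid point $\kappa\in[(1-\delta)\kappa_0,\kappa_0]$.

*The guide succeeds.* Suppose that $\beta\in\mathcal L$ at the start of (c) in some round. Given $\mathcal F_U$, the list, the anchor and $\kappa$ are independent of the current matrix $G$. Work on the $\mathcal F_U$-measurable event $\|e\|^2\le(1+\delta)m$, which contains $\Omega$. By Lemma 3(i), Lemma 2 applies to every member of $\mathcal L$ that is neither an obstacle nor in $\mathcal O$.

By Markov's inequality, outside an event of probability at most $4p^{-\gamma l/B}+4e^{-cm\mathcal I(S)}$, the event $\mathcal T$ holds and at most $\rho|\mathcal L|/4$ such members satisfy $Q(w)\le Q(\beta)+\xi$. Neither $\mathcal O$ nor the set of obstacles is heavy. On $\Omega$, it follows from (11) that at most $\rho|\mathcal L|/2$ members have $\hat Q(w)\le\hat Q(\beta)$. Also $\rho|\mathcal L|\ge8$, because $\beta\in\mathcal O$. So $\beta$ is kept.

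After $B$ rounds the list has one member. If $\beta$ is always kept, $\mathcal O$ is therefore heavy by then at the latest. Using (12), we conclude that

$$\Pr(\Omega,\ \text{the guide fails})\le p^{-cl}. \tag{13}$$

*Removing the guide.* Fix the data. The guide makes at most $J+1$ draws from heavy sets. Therefore the probability of any sequence of choices in the guided experiment is at most $L$ times its probability in Step 2, where

$$L=(8/\rho)^{J+1}\{2\cdot4^J(n^2+1)\}^B\,2^l.$$

By the choice of $B$ and (C6), $2^{l+1}L\le p^{\gamma\delta l/16}$ for large $n$.

By (13) and Markov's inequality, the guide's success probability given the data is at least $1/2$ on $\Omega$, outside an event of probability at most $2p^{-cl}$. There are at most $2^l$ successful outputs. Hence some $V\subset A\setminus U$ with $|V|\ge\delta l$ satisfies

$$\pi_U(V)\ge(2^{l+1}L)^{-1}\ge p^{-\gamma|V|/16}.$$

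This $V$ is a plausible extension of $U$. There are at most $q^l$ sets $U$ for each $l$, so

$$\Pr(A\text{ is not admissible})\le\Pr(\Omega^c)+2\sum_{l\ge1}(qp^{-c})^l\to0.$$

*The final comparison.* Any set has at most $p^{\gamma k/16}$ plausible extensions of size $k$. An admissible $T$ with $T\cap A=U$ is reached from $U$ by a chain of plausible extensions whose sizes sum to $l$. Hence there are at most $2^lp^{\gamma l/16}$ such sets $T$. They are determined by blocks $1,\dots,B$, and so are independent of block $0$.

Suppose that $A$ does not beat such a $T$. By (11) with $\kappa=0$, on $\Omega$ some $w\in\mathcal B_U$ supported on $T\setminus U$ has $Q(w)\le Q(\beta)+l$ in block $0$. There are $|\mathcal G|^l$ such vectors, and each has $|w-\beta|_\Sigma^2\ge2S_{(l)}$. By (8), (12) and the inequality $\log(1+S/2)\ge\mathcal I(S)$, the probability for one vector is at most

$$e^{l/8}(1+S_{(l)}/2)^{-m_0/4}\le e^{l/8}p^{-\gamma l/8}.$$

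The probability that $A$ fails to beat some other admissible set is therefore at most

$$\Pr(\Omega^c)+\sum_{l\ge1}\big(2e^{1/8}q|\mathcal G|\,p^{-\gamma/16}\big)^l\to0.$$

All bounds are uniform over $\mathcal P_n$, and they hold conditionally on the $(z_i,u_i)$. □

*Proof of Theorem 2* We apply the information-spectrum argument of Verdú and Han (1994) to a family in which the covariance depends on $A$. Take $\alpha_0=0$, $\Gamma=0$, standard normal errors and $\beta_0=b1_A$, where $1_A$ is the indicator vector of $A$. Give $(z_i,u_i)$ a fixed distribution.

For $\epsilon\in(0,1)$ and $t\in[0,1]$, put $\omega'=\omega/(1-\epsilon)$ and $S'=q\omega'b^2$. Let

$$x_i=F_i\mathbf 1+\tilde v_i,\qquad F_i\sim N(0,\omega'/\epsilon),\qquad \tilde v_i\sim N\Big(0,\ \omega'\Big\{(2-t)\mathrm{Id}-\frac{2(1-t)}q1_A1_A^\top\Big\}\Big), \tag{14}$$

with $F_i$ and $\tilde v_i$ independent. If $w$ has at most $2q$ nonzero entries, then $|(1_A-\mathbf 1/2)^\top w|\le\|w\|_1/2\le\sqrt{q/2}\,\|w\|$. Hence

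$$(1_A^\top w)^2\le(1+\epsilon)\frac q2\|w\|^2+\frac1{2\epsilon}(\mathbf 1^\top w)^2.$$

It follows that $w^\top\Xi w\ge\omega'\{(2-t)-(1-t)(1+\epsilon)\}\|w\|^2\ge\omega\|w\|^2$. So these models belong to $\mathcal P_n$ once $M\ge\max\{3,\omega'(2+1/\epsilon)\}$.

Take $\epsilon=\eta/2$, and let $t$ attain the minimum defining $\mathcal I(S')$. Put $a=tS'$ and $y=t/(2-t)$. Reveal the $F_i$ to the selector. The informative data are then the $\tilde v_i$ and the variables

$$Y_i-qbF_i=W_i+\varepsilon_i,\qquad W_i=b1_A^\top\tilde v_i\sim N(0,a).$$

Denote their law by $P_A$. Let $P_*$ be the law under which $\tilde v_i\sim N(0,\omega'(2-t)\mathrm{Id})$ and, independently, $Y_i-qbF_i\sim N(0,1+a)$. It does not depend on $A$, and

$$\Lambda_A:=\log\frac{dP_A}{dP_*}=\frac12\sum_{i=1}^{n+N}\Big\{-\log y-(1-y)\frac{W_i^2}a\Big\}+\frac12\sum_{i=1}^n\Big\{\log(1+a)-\varepsilon_i^2+\frac{(W_i+\varepsilon_i)^2}{1+a}\Big\}.$$

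By concavity of $\mathcal I$, the mean of $\Lambda_A$ under $P_A$ satisfies

$$\mu=(n+N)\psi(y)+\frac n2\log(1+a)\le n\mathcal I(S')\le\frac{n\mathcal I(S_n)}{1-\epsilon}\le\Big(1-\frac\eta2\Big)q\log p.$$

Its variance is at most $(n+N)(1-y)^2+2na/(1+a)\le4\mu$. Put $h=(1-\eta/4)q\log p$. For any selector,

$$P_A(\tilde A=A)\le P_A(\Lambda_A>h)+e^hP_*(\tilde A=A).$$

The first term does not depend on $A$, and tends to zero by Chebyshev's inequality. The average of the second term over $A$ is at most $e^h/\binom pq$. This tends to zero, since $\log\binom pq\ge q\log(p/q)=(1-o(1))q\log p$. □

*Proof of Corollary 1* By Lemma 1, there is a finite $\tau$ with $n\mathcal I_\tau(S_n)\ge(1+\eta/2)q\log p$. Knowing $\Xi$, the selector can simulate $\lfloor\tau n\rfloor$ unlabelled rows with $z_i=0$ and $x_i\sim N(0,\Xi)$. The proof of Theorem 1 is conditional on the $(z_i,u_i)$, so it applies. For the converse, repeat the proof of Theorem 2 with $t=1$, $F_i=0$ and $\omega'=\omega$. Then $\Xi=\omega\,\mathrm{Id}$ for every $A$. □

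*Proof of Theorem 3* Lemma 1 gives $\mathcal I_0(1/5)\ge0.082$. By concavity, $\mathcal I_0(S_n)\ge0.41S_n$, so Theorem 1 applies with $\eta=1/5$.

Use the model (14) with $t=0$ and $\epsilon=1/100$. Then $1_A^\top\tilde v_i=0$, and the $\tilde v_{ij}$ with $j\notin A$ are independent $N(0,2\omega')$. For any $T$ of size $q$ disjoint from $A$,

$$Y_i-b\sum_{j\in T}x_{ij}=\varepsilon_i-b\sum_{j\in T}\tilde v_{ij}.$$

Project onto the orthogonal complement of the spline columns, whose dimension is $n'=n-o(n)$. Let $e$ be the projected error vector. Then $\|e\|^2=n(1+o_P(1))$ and $\mathrm{RSS}(A)=\|e\|^2-O_P(q)$.

The components along $e$ of the inactive columns $(\tilde v_{ij})_i$ are independent $N(0,2\omega')$. Let $T$ index the $q$ largest of them. Since $\log q=o(\log p)$, these all equal $(2+o_P(1))\sqrt{\omega'\log p}$. So the component along $e$ of $(b\sum_{j\in T}\tilde v_{ij})_i$ is $(2+o_P(1))\sqrt{S'q\log p}$. The components orthogonal to $e$ are independent of the choice of $T$, and contribute a squared norm distributed as $2S'\chi^2_{n'-1}$.

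With $S'=S_n/0.99$ and $q\log p\sim nS_n/3$, we obtain

$$\frac{\mathrm{RSS}(T)-\|e\|^2}{nS_n}\le-\frac4{\sqrt{2.97}}+\frac{4S_n}{2.97}+\frac2{0.99}+o_P(1)\le-0.03+o_P(1).$$

Since $q=o(nS_n)$, it follows that $\mathrm{RSS}(T)<\mathrm{RSS}(A)$ with probability tending to one. □
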